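# A short proof of rapid mixing for colorings of constant degree graphs without 4-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of a theorem of Dyer, Frieze, Hayes and Vigoda on the heat-bath Glauber dynamics for $k$-colorings of an $n$-vertex graph of maximum degree $\Delta$. Let $\beta^*\approx1.489$ and $\epsilon>0$. If the graph has no 4-cycle, $\Delta>\Delta_0(\epsilon)$ and $k\ge(1+\epsilon)\beta^*\Delta$, then the dynamics mixes in $O(n\log n)$ steps, with a constant depending only on $\epsilon$. This covers both cases of their theorem, which assume girth at least 5 and at least 7 respectively. The local uniformity property that we need is derived from one telescoping identity and a one-variable recursion. The only result we quote is the path coupling lemma.

## 1 Introduction

Sampling a proper $k$-coloring of a graph is a standard test for methods of analyzing Markov chains. Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. A *coloring* is any element of $\Omega=[k]^V$, proper or not. The colors *available* to a vertex $v$ in a coloring $X$ form the set
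$$A(X,v)=[k]\setminus X(N(v)),$$
where $N(v)$ is the neighborhood of $v$. The heat-bath Glauber dynamics obtains $X_t$ from $X_{t-1}$ as follows.

- (a) Pick a uniformly random vertex $v_t$.
- (b) Give $v_t$ a uniformly random color from $A(X_{t-1},v_t)$, and keep all other colors.

The uniform distribution on proper colorings is stationary. We write $T_{\rm mix}(\delta)$ for the number of steps needed to come within variation distance $\delta$ of it from the worst $X_0\in\Omega$.

Jerrum [10] proved $O(n\log n)$ mixing for $k/\Delta>2$, and Vigoda [14] proved polynomial mixing for $k/\Delta>11/6$. Dyer and Frieze [4] observed that a coupling works better after a *burn-in* period, once neighborhoods look randomly colored. Using this *local uniformity* they reached $k/\Delta>\alpha^*\approx1.763$ for graphs of large girth with $\Delta=\Omega(\log n)$. Molloy [13] improved the constant to the root $\beta^*\approx1.489$ of $(1-e^{-1/\beta})^2+\beta e^{-1/\beta}=1$, or equivalently of
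$$\beta=2-e^{-1/\beta}. \tag{1}$$
Hayes [7, 8] reduced the required girth to a constant. At girth five, Lau and Molloy [11] reached the ratio $1.645\ldots$ for $\Delta=\Omega(\log^3n)$.

Dyer, Frieze, Hayes and Vigoda [5] showed that a large constant degree is enough. Their theorem has two cases: $k\ge(1+\epsilon)\alpha^*\Delta$ with girth at least 5, and $k\ge(1+\epsilon)\beta^*\Delta$ with girth at least 7. Since $\alpha^*>\beta^*$, both are contained in the following statement.

**Theorem 1.** *For every $\epsilon>0$ there are $\Delta_0,C^*>0$ with the following property. Let $G$ be an $n$-vertex graph with no 4-cycle and maximum degree $\Delta>\Delta_0$, and let $k\ge(1+\epsilon)\beta^*\Delta$. Then for all $0<\delta<1$,*
$$T_{\rm mix}(\delta)\le C^*n\log(n/\delta).$$

Much smaller values of $k$ can now be handled. For $k\ge(1+\epsilon)\Delta$ and large $\Delta$, Jain, Mizgerd and Vigoda [9] proved $O(n\log n)$ mixing of the Metropolis chain at girth 7, and Chen and Liu [3] proved a spectral gap of order $1/n$ at girth 5. On general graphs, polynomial mixing was obtained by Yang [15] above $(1+1/e)\Delta$ for large $\Delta$, and by Mizgerd [12] for all $k\ge\Delta+2$. Boban et al. [1] proved the bound of Theorem 1 on every graph of large maximum degree when $k\ge(1+\epsilon)\Delta$.

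Our contribution is therefore the proof and not the range of parameters. The argument of [1] passes through hidden hard-core models, a Bochner-type method, spectral and entropic independence, and tensorization of entropy. The argument of [5] uses two time scales, a classification of disagreements by the presence of nearby heavy colors, and a metric weighted by that classification. It also imports local uniformity from Hayes's 42-page paper [8], which compares the dynamics with an auxiliary process on a directed graph. We need none of these ingredients.

We keep Jerrum's coupling, the burn-in of [4], and the idea from [5] that a single initial disagreement needs local uniformity only nearby. We also follow Molloy [13] in letting upper and lower bounds on color probabilities improve each other.

The simplification is that we never show that the colors in a neighborhood are nearly independent. We expose them in the order in which they were chosen, allow each to depend on the past, and compare the process with independent sampling by a telescoping sum. The resulting recursion is lossy, but it still converges to the uniform value when $k/\Delta>1/\ln2\approx1.443$, which is below $\beta^*$. The same sum applies to two coupled chains at once, however much they disagree. So a single run of $O(n\log\Delta)$ steps gives contraction, with no interpolation between the chains during the run.

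## 2 Preliminaries

Fix $\epsilon>0$, let $G$ and $k$ be as in Theorem 1, and assume throughout that $\Delta$ is large. Put $\mu=1/((1+\epsilon)\beta^*)$, so that $\Delta/k\le\mu$. The increasing function $x(2-e^{-x})$ equals $1$ at $x=1/\beta^*$ by (1), and equals $\frac32\ln2>1$ at $x=\ln2$. Hence
$$\mu(2-e^{-\mu})<1\qquad\text{and}\qquad\mu<\ln2. \tag{2}$$
Write $d(w)$ for the degree of $w$ and $\mathbf 1(\cdot)$ for an indicator. An update of $w$ in the coloring $X$ chooses the color $c$ with probability
$$p(X,w,c)=\frac{\mathbf 1(c\in A(X,w))}{|A(X,w)|}\le\frac1{k-\Delta}\le\frac3\Delta.$$

For two copies of the dynamics, let $D_t=\{v:X_t(v)\ne Y_t(v)\}$ be the set of *disagreements*. We use the path coupling lemma of Bubley and Dyer [2] in the following form. Suppose that every pair $X_0,Y_0\in\Omega$ with $|D_0|=1$ has a $T$-step coupling with $\mathbf E|D_T|\le\rho$. Then after $iT$ steps from any initial coloring, the variation distance from stationarity is at most $n\rho^i$.

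An event holds *with high probability* if it fails with probability $e^{-\Omega(\Delta)}$. For random variables $\xi,\xi'$ we write $\xi\lesssim\xi'$ if, for every fixed $\eta>0$, we have $\xi\le\xi'+\eta$ with high probability. We write $\xi\approx\xi'$ if this holds in both directions. A relation asserted on an event is required only on that event. A random set $S$ is *negligible* if $|S|/\Delta\lesssim0$.

Implied constants, and the meaning of "large $\Delta$", may depend on $\epsilon$, $\eta$ and the fixed parameters $K,s,j$ below, but on nothing else. By a union bound, any $\Delta^{O(1)}$ of these relations hold simultaneously. We may therefore average them, or select one of them in a way that depends on the outcome.

We need two elementary lemmas. The first is a weak form of Freedman's inequality [6].

**Lemma 2.** *Fix $K>0$. Let $\zeta_t\in[0,K]$ be a finite sequence adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbf E(\zeta_t\mid\mathcal F_{t-1})$. If always $\sum_tm_t\le K\Delta$, then $\frac1\Delta\sum_t(\zeta_t-m_t)\approx0$.*

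*Proof.* For $|\lambda|\le1/K$ we have $e^{\lambda\zeta_t}\le1+(\lambda+\lambda^2K)\zeta_t$. Taking conditional expectations one step at a time shows that $\exp\big(\lambda\sum_t(\zeta_t-m_t)-\lambda^2K\sum_tm_t\big)$ has mean at most $1$. By Markov's inequality, $|\sum_t(\zeta_t-m_t)|>\eta\Delta$ has probability at most $2\exp(-|\lambda|\eta\Delta+\lambda^2K^2\Delta)$. Take $|\lambda|$ to be a small constant. ∎

The second concerns the function
$$F(s)=\frac{s}{1+(s-1)e^{\mu s}},\qquad s>0.$$

**Lemma 3.** *Let $s_0=1/(1-\mu)$ and $s_{i+1}=F(s_i)$. The odd terms of this sequence lie in $(0,1)$. The even terms exceed $1$ and converge to $1$.*

*Proof.* We have $F(1)=1$ and
$$\frac1{F(s)}=\sum_{m\ge0}\Big(1-\frac\mu{m+1}\Big)\frac{(\mu s)^m}{m!}.$$
So $F$ is continuous and strictly decreasing, with values in $(0,s_0)$. Thus the terms alternate about $1$, and $s_2<s_0$. It follows that the even terms decrease to some $h\ge1$, the odd terms increase to $\ell=F(h)$, and $h=F(\ell)$.

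Suppose $h>1$, and put $x=e^{-\mu h}$ and $y=e^{-\mu\ell}$. The identity $1/F(s)-1=(1-1/s)(e^{\mu s}-1)$ gives
$$\frac1\ell-1=\Big(1-\frac1h\Big)\frac{1-x}x,\qquad 1-\frac1h=\Big(\frac1\ell-1\Big)\frac{1-y}y.$$
Multiplying these gives $(1-x)(1-y)=xy$, that is, $x+y=1$. The first equation then becomes $x/\ell+y/h=1$. By concavity of $x\mapsto x^t$,
$$1=\frac{1-y}\ell+\frac{1-x}h=\mu\int_0^1(y^t+x^t)\,dt\le\mu\int_0^12^{1-t}\,dt=\frac\mu{\ln2},$$
contradicting (2). ∎

## 3 Proof of Rapid Mixing

### 3.1 The coupling

Both chains update the same vertex $w$, and the two new colors are coupled maximally. That is, if the sets of available colors are $A$ and $A'$, each color of $A\cap A'$ is given to $w$ in both chains with probability $1/\max\{|A|,|A'|\}$. We use this coupling for every pair of colorings.

The rate at which a disagreement at $v$ can spread is bounded by
$$R_t(v)=\max_{a,b\in[k]}\ \sum_{w\in N(v)}\max\{p(X_t,w,a),\,p(Y_t,w,b)\}.$$
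We always have $R_t(v)\le3$.

**Lemma 4.** *Let $\phi:V\to[0,\infty)$, and write $\phi(S)=\sum_{v\in S}\phi(v)$. Then*
$$\mathbf E\big(\phi(D_{t+1})\mid X_t,Y_t\big)\le\Big(1-\frac1n\Big)\phi(D_t)+\frac1n\sum_{v\in D_t}R_t(v)\max_{w\in N(v)}\phi(w).$$

*Proof.* The first term accounts for the disagreements that are not updated. Suppose $w$ is updated, and let $A=A(X_t,w)$ and $A'=A(Y_t,w)$. If $|A|\ge|A'|$, the new colors differ with probability $\sum_{c\in A\setminus A'}p(X_t,w,c)$. Each $c\in A\setminus A'$ equals $Y_t(v)$ for some $v\in N(w)\cap D_t$. The case $|A|<|A'|$ is symmetric. In both cases the new colors differ with probability at most
$$\sum_{v\in N(w)\cap D_t}\max\{p(X_t,w,Y_t(v)),\,p(Y_t,w,X_t(v))\}.$$
Multiply by $\phi(w)/n$ and sum over $w$. ∎

### 3.2 The local uniformity property

The following result is proved in Section 4. It makes no assumption on the initial colorings.

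**Theorem 5.** *There are $\gamma\in(0,\frac12]$ and $C_b\ge1$, depending only on $\epsilon$, such that for all $X_0,Y_0\in\Omega$, every vertex $v$, and every time $t$ with $C_bn\ln\Delta\le t\le n\sqrt\Delta$,*
$$\Pr\big(R_t(v)>1-\gamma\big)\le e^{-\Omega(\Delta)}.$$

### 3.3 Contraction from a single disagreement

Let $T_b=\lceil C_bn\ln\Delta\rceil$ and $T=(1+\lceil7/\gamma\rceil)T_b$. Then $T=O(n\log\Delta)$, and in particular $T\le n\sqrt\Delta$.

**Lemma 6.** *If $X_0$ and $Y_0$ differ only at $v_0$, then $\mathbf E|D_T|\le1/\Delta$.*

*Proof.* Disagreements stay in the component of $v_0$. Apply Lemma 4 with $\phi(v)=2^{\operatorname{dist}(v_0,v)}$ on that component. Since $R_t\le3$,
$$\mathbf E|D_t|\le\mathbf E\,\phi(D_t)\le(1+5/n)^t\le e^{5t/n}. \tag{3}$$

Let $T_b\le t<T$, and call $v\in D_t$ *bad* if $R_t(v)>1-\gamma$. Use Theorem 5 for the vertices within distance $\sqrt\Delta$ of $v_0$, and (3) for the rest. The expected number of bad disagreements is then at most
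$$\Delta^{\sqrt\Delta+1}e^{-\Omega(\Delta)}+2^{-\sqrt\Delta}e^{5T/n}\le\Delta^{-2}.$$
Lemma 4 with $\phi\equiv1$ now gives
$$\mathbf E|D_{t+1}|\le\Big(1-\frac\gamma n\Big)\mathbf E|D_t|+\frac3{n\Delta^2}.$$
Iterating from time $T_b$, where we use (3), we obtain
$$\mathbf E|D_T|\le e^{-7T_b/n}e^{5T_b/n}+\frac3{\gamma\Delta^2}\le\frac{1+3/\gamma}{\Delta^2}\le\frac1\Delta.\qquad∎$$

### 3.4 Proof of Theorem 1

By Lemma 6 and path coupling, $T_{\rm mix}(\delta)\le T\lceil\ln(n/\delta)/\ln\Delta\rceil$. Since $n/\delta>\Delta$, rounding up costs at most a factor of $2$. Since $T=O(n\log\Delta)$, the bound is $O(n\log(n/\delta))$, with a constant depending only on $\epsilon$. ∎

## 4 Proof of Theorem 5: Local uniformity

If $k>3\Delta$, then always $R_t(v)\le\Delta/(k-\Delta)\le\frac12$. So assume $k\le3\Delta$, which allows union bounds over colors. We run the chains until time $n\sqrt\Delta$, and put $L=\lceil3n\ln\Delta\rceil$. The absence of 4-cycles is used only through the following fact:
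$$\text{for each } v,\text{ the sets }N(w)\setminus\{v\},\ w\in N(v),\text{ are pairwise disjoint.} \tag{4}$$

### 4.1 Three negligible sets

Say that $w$ *avoids* the color $c$ if $X_t(w)\ne c$ for all $t\in[L,n\sqrt\Delta]$.

**Lemma 7.** *For every vertex $v$, color $c$ and fixed integer $j\ge0$, the following sets are negligible:*

1. *the vertices within distance $2$ of $v$ that are not updated during $(jL,(j+1)L]$;*
2. *the colors that $v$ does not avoid;*
3. *the neighbors of $v$ that do not avoid $c$.*

*Proof.* Let $m=\lceil\eta\Delta\rceil$. The first set has $m$ or more elements with probability at most $(\Delta^2+1)^me^{-mL/n}\le(2/\Delta)^m$.

The size of the second set is at most one plus the number of steps that update $v$. A vertex in the third set either is not updated during $(0,L]$, a case covered by part 1, or receives $c$ in some update. So it is enough to count the steps that update $v$ or give $c$ to a neighbor of $v$. Given the past, each step is of this kind with probability at most $4/n$. There are $m$ or more such steps with probability at most
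$$\binom{\lfloor n\sqrt\Delta\rfloor}m\Big(\frac4n\Big)^m\le\Big(\frac{4e\sqrt\Delta}m\Big)^m\le e^{-\Omega(\Delta)}.\qquad∎$$

### 4.2 Samples and valid bounds

The *schedule* is the sequence $(v_t)$ of updated vertices. Let $\mathcal F_t$ be generated by the entire schedule and by both chains up to time $t$. Given $\mathcal F_{t-1}$, the color $X_t(v_t)$ still has distribution $p(X_{t-1},v_t,\cdot)$, and likewise for $Y$.

A *sample at $v$* is a set $U\subseteq N(v)$ together with a time $t_w\le n\sqrt\Delta$ for each $w\in U$, where the set and the times are functions of the schedule. It is *$j$-late* if every $t_w$ is at least $jL$. For $w\in U$ define
$$A_w=[k]\setminus X_{t_w}(N(w)\setminus\{v\}),\qquad\pi_w(c)=\frac{\mathbf 1(c\in A_w)}{|A_w|}.$$
Primes will denote the corresponding objects for $Y$. Ignoring $v$ frees at most one color, so
$$p(X_{t_w},w,c)=\mathbf 1\big(X_{t_w}(v)\ne c\big)\,\pi_w(c)+O(\Delta^{-2}). \tag{5}$$

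**Definition 8.** Let $j\ge1$ be an integer. A constant $s>1$ is *$j$-valid* if
$$\sum_{w\in U}\pi_w(c)\lesssim\frac{s|U|}k$$
uniformly over all $G$ and $k$ under consideration, initial colorings, vertices $v$, colors $c$, and $j$-late samples at $v$. A constant $s\in(0,1)$ is *$j$-valid* if the same holds with $\gtrsim$.

Since the initial coloring is arbitrary, validity applies equally to $Y$. The constant $s_0=1/(1-\mu)$ is $1$-valid, because $\pi_w(c)\le1/(k-\Delta)\le s_0/k$.

### 4.3 Improving a valid bound

Let $s$ be $j$-valid, and consider a $(j+1)$-late sample at $v$. Call $w\in N(v)$ *fresh* if every vertex of $N(w)\setminus\{v\}$ is updated during $(jL,(j+1)L]$. Freshness depends only on the schedule. By (4) and Lemma 7.1, the neighbors of $v$ that are not fresh form a negligible set.

Define the deterministic numbers
$$z_w=\Big(1-\frac sk\Big)^{d(w)-1},\qquad y_w=1-\frac{1-z_w}s.$$
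Bernoulli's inequality gives $1-\mu\le y_w\le1$. Also $z_w\ge e^{-\mu s}-o(1)$. The ratio $z_w/y_w=sz_w/(s-1+z_w)$ increases with $z_w$ if $s>1$ and decreases if $s<1$, and it equals $F(s)$ at $z_w=e^{-\mu s}$. Hence
$$\frac{z_w}{y_w}\ge F(s)-o(1)\quad\text{if }s>1,\qquad\quad\frac{z_w}{y_w}\le F(s)+o(1)\quad\text{if }s<1. \tag{6}$$

**Lemma 9.** *Let $s$ be $j$-valid, and take a $(j+1)$-late sample at $v$ whose vertices are all fresh. If $s>1$, then for all colors $a,b$:*

1. $\ |A_w|/k\lesssim y_w$ *for every $w\in U$;*
2. $\ \displaystyle\sum_{w\in U}\frac{\mathbf 1(a\in A_w)}{ky_w}\gtrsim\sum_{w\in U}\frac{z_w}{ky_w}$;
3. $\ \displaystyle\sum_{w\in U}\frac{\mathbf 1(a\in A_w,\ b\in A'_w)}{ky_w}\gtrsim\sum_{w\in U}\frac{z_w^2}{ky_w}$.

*If $s<1$, then parts 1 and 2 hold with the inequalities reversed.*

*Proof.* Assume first that $s>1$. For $w\in U$, let $d=d(w)-1$. List $N(w)\setminus\{v\}$ as $u_1,\dots,u_d$ so that their last updates up to time $t_w$ occur at times $\tau_1<\dots<\tau_d$. These times depend only on the schedule, and they exceed $jL$ because $w$ is fresh. Put
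$$c_i=X_{\tau_i}(u_i),\qquad q_i(c)=\Pr(c_i=c\mid\mathcal F_{\tau_i-1})=p(X_{\tau_i-1},u_i,c).$$
Thus $A_w=[k]\setminus\{c_1,\dots,c_d\}$.

*What validity gives.* For an interval $I\subseteq\{1,\dots,d\}$, the vertices $u_i$, $i\in I$, with the times $\tau_i-1$ form a $j$-late sample at $w$. (On schedules for which $w\notin U$, take the empty sample.) By validity and (5), $\sum_{i\in I}(s/k-q_i(c))\gtrsim0$ if $w$ avoids $c$.

Now insert weights $0\le\theta_1\le\dots\le\theta_d\le1$. The weighted sum over $I$ is a nonnegative combination of unweighted sums over final segments of $I$, with coefficients totalling at most $1$. So, simultaneously for all $w,c,I$ and all such weights,
$$\sum_{i\in I}\theta_i\Big(\frac sk-q_i(c)\Big)\gtrsim0\qquad\text{if $w$ avoids $c$.} \tag{7}$$
The same holds for $Y$.

*The identity.* Let $H_i\in\mathcal F_{\tau_i}$ be events with $h_i=\Pr(H_i\mid\mathcal F_{\tau_i-1})\le6/\Delta$. Let $J_i$ be the indicator that none of $H_1,\dots,H_i$ occurs, with $J_0=1$. For $r\in\{s,2s\}$ put $\theta_i=(1-r/k)^{d-i}$. Then
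$$\theta_iJ_i-\theta_{i-1}J_{i-1}=\theta_iJ_{i-1}\big(r/k-\mathbf 1(H_i)\big).$$
Summing over $i$ gives
$$J_d=\Big(1-\frac rk\Big)^d+\underbrace{\sum_{i=1}^d\theta_iJ_{i-1}\big(h_i-\mathbf 1(H_i)\big)}_{M_w}+\underbrace{\sum_{i=1}^d\theta_iJ_{i-1}\Big(\frac rk-h_i\Big)}_{B_w}. \tag{8}$$
Here $M_w$ is a sum of martingale differences, and $B_w=O(1)$ always. The indices $i$ with $J_{i-1}=1$ form an initial segment, which lets us apply (7) to $B_w$. We will average (8) over colors for part 1, and over vertices for parts 2 and 3.

*Part 1.* For each color $c$ take $r=s$ and $H_i=\{c_i=c\}$. Write $J_i(c)$, $M_w(c)$, $B_w(c)$ for the resulting quantities, so that $J_d(c)=\mathbf 1(c\in A_w)$. Apply Lemma 2 with $\zeta_{\tau_i}=\theta_iJ_{i-1}(c_i)$, and $\zeta_t=0$ at all other times. Since $\sum_cM_w(c)=\sum_t(m_t-\zeta_t)$, this gives $\frac1k\sum_cM_w(c)\approx0$.

If $w$ avoids $c$, then (7), applied to the final segment on which $J_{i-1}(c)=0$, gives
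$$B_w(c)\lesssim\sum_{i=1}^d\theta_i\Big(\frac sk-q_i(c)\Big).$$
Both sides are always $O(1)$, and the colors that $w$ does not avoid form a negligible set by Lemma 7.2. Averaging (8) over $c$ and using $\sum_cq_i(c)=1$, we get
$$\frac{|A_w|}k\lesssim z_w+\frac{s-1}k\sum_{i=1}^d\theta_i=z_w+\frac{s-1}s(1-z_w)=y_w.$$

*Parts 2 and 3.* For part 2 take $r=s$ and $H_i=\{c_i=a\}$. For part 3 take $r=2s$ and $H_i=\{c_i=a\text{ or }c'_i=b\}$. In the latter case $(1-r/k)^d=z_w^2+o(1)$, and by a union bound
$$\frac rk-h_i\ge\Big(\frac sk-q_i(a)\Big)+\Big(\frac sk-q'_i(b)\Big).$$
In both cases $J_d$ is the indicator in the statement. By (7) and Lemma 7.3, $B_w\gtrsim0$ for all $w\in U$ outside a negligible set. Hence $\sum_wB_w/(ky_w)\gtrsim0$.

By (4), different pairs $(w,i)$ have different vertices $u_i$, and so different times $\tau_i$. At the time belonging to $(w,i)$ put $\zeta_{\tau_i}=\theta_iJ_{i-1}\mathbf 1(H_i)/y_w$, and put $\zeta_t=0$ at all other times. There are at most $\Delta^2$ pairs, and each variable is $O(1)$ with conditional mean $\theta_iJ_{i-1}h_i/y_w=O(1/\Delta)$. Lemma 2 gives $\sum_wM_w/(ky_w)\approx0$. Dividing (8) by $ky_w$ and summing over $w$ proves both parts.

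If $s<1$, then (7) is reversed. So is every inequality deduced from it in parts 1 and 2, and the rest of the argument is unchanged. ∎

**Corollary 10.** *If $s$ is $j$-valid, then $F(s)$ is $(j+1)$-valid.*

*Proof.* Take a $(j+1)$-late sample. Each vertex contributes $O(1/\Delta)$ to either side of the required inequality, so we may discard the vertices that are not fresh. Both $|A_w|/k$ and $y_w$ lie in $[1-\mu,1]$, so we may take reciprocals in Lemma 9.1. If $s>1$, then $F(s)<1$, and Lemma 9.1, Lemma 9.2 and (6) give in turn
$$\sum_{w\in U}\pi_w(c)\gtrsim\sum_{w\in U}\frac{\mathbf 1(c\in A_w)}{ky_w}\gtrsim\sum_{w\in U}\frac{z_w}{ky_w}\gtrsim\frac{F(s)|U|}k.$$
If $s<1$, then $F(s)>1$ and all three inequalities are reversed. ∎

### 4.4 Completing the proof

By Corollary 10, each term $s_i$ of the sequence in Lemma 3 is $(i+1)$-valid. As $s\to1$, the quantity $\mu(2s-e^{-\mu s}F(s))$ tends to $\mu(2-e^{-\mu})$, which lies in $(0,1)$ by (2). By Lemma 3 we can therefore fix $j$, a $j$-valid $s>1$, and $\gamma\in(0,\frac12]$, all depending only on $\epsilon$, such that
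$$\mu\big(2s-e^{-\mu s}F(s)\big)=1-2\gamma.$$

Put $C_b=4(j+1)$, so that any $t$ as in Theorem 5 is at least $(j+1)L$. Let $U$ be the set of fresh neighbors of $v$, with $t_w=t$ for all $w\in U$. For any colors $a,b$,
$$\begin{aligned}
\sum_{w\in N(v)}\max\{p(X_t,w,a),p(Y_t,w,b)\}
&\lesssim\sum_{w\in U}\max\{\pi_w(a),\pi'_w(b)\}\\
&=\sum_{w\in U}\left(\pi_w(a)+\pi'_w(b)-\frac{\mathbf 1(a\in A_w,\ b\in A'_w)}{\max\{|A_w|,|A'_w|\}}\right)\\
&\lesssim\frac1k\sum_{w\in U}\Big(2s-\frac{z_w^2}{y_w}\Big)\\
&\lesssim\mu\big(2s-e^{-\mu s}F(s)\big)=1-2\gamma.
\end{aligned}$$
The first line uses (5) and discards a negligible set of neighbors. The third uses the validity of $s$ and Lemma 9.1 for both chains, followed by Lemma 9.3. The last uses (6), $z_w\ge e^{-\mu s}-o(1)$ and $|U|/k\le\mu$.

A union bound over the at most $9\Delta^2$ pairs $(a,b)$ gives $R_t(v)\lesssim1-2\gamma$. Taking $\eta=\gamma$ proves Theorem 5. ∎
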